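# Tight Bounds on the Hardness of Learning Every Mixture of Interval Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given samples from a mixture $f=w_1f_1+\dots+w_sf_s$, where each $f_i$ is a standard Gaussian convolved with a distribution on an interval $I_i$, and the intervals are disjoint. For two components, Aragam and Tai showed that learning the $f_i$ to accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples in the worst case. We determine how far this bound can be improved at each individual mixture.

Our main result is that every mixture has sample complexity
$$\varepsilon^{-2}\,(2\kappa)!\;e^{O(\kappa)},$$
where $\kappa$ is the first degree at which the Christoffel function of the mixing measure falls to $\varepsilon$ somewhere in each gap between the intervals. The lower bound holds even for a learner tailored to the mixture, provided it remains correct on the others. A single learner matches it at all mixtures.

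This yields an exact criterion for polynomial sample complexity. Every mixing density is as hard as the worst case, up to a constant in the exponent, and so is almost every Dirichlet process draw. In contrast, explicit infinite mixtures realize every polynomial exponent above $2$, and all regular growth rates between polynomial and worst case.

## 1 Introduction

A nonparametric mixture describes a population made of a few groups, without specifying the shape of any group. Aragam and Tai [1] studied a basic identifiable model of this kind. Each component is an *interval Gaussian*: a Gaussian whose mean is drawn from an unknown distribution on an interval. They found that recovering the components is super-polynomially hard, although much easier than deconvolution.

Their lower bound comes from a specially constructed pair of mixtures that changes with the accuracy $\varepsilon$. It does not say which mixtures are hard. A better algorithm might therefore need far fewer samples on most inputs. This paper gives the sample complexity of each mixture, and so shows where such an improvement is possible and how large it can be.

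### 1.1 Problem Definition

Fix $s\ge2$ known intervals $I_i=[a_i,b_i]$ with $a_1<b_1<a_2<\dots<b_s$, and let $E$ be their union. The closed intervals $[b_i,a_{i+1}]$ are the *gaps*. Their lengths may be any positive constants.

Let $g$ be the standard Gaussian pdf, and let $\mathcal P$ be the set of probability measures on $E$. A measure $\nu\in\mathcal P$ defines
$$f=\nu*g=\sum_i w_if_i,\qquad w_i=\nu(I_i),\qquad w_if_i=(\nu|_{I_i})*g .$$
Fix a constant $w>0$, and let $\mathcal P_w$ consist of the $\nu\in\mathcal P$ with all $w_i\ge w$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on the intervals and on $w$. They may change from line to line.

### 1.2 Learning Goal

An *$\varepsilon$-learner* draws i.i.d. samples from $f$ one at a time, decides when to stop, and returns pdfs $\widehat f_1,\dots,\widehat f_s$. For every $\nu\in\mathcal P_w$, with probability at least $0.99$, it must stop with $\max_i\|\widehat f_i-f_i\|_1<\varepsilon$.

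> *Let $N(\nu,\varepsilon)$ be the infimum, over all $\varepsilon$-learners, of the expected number of samples drawn when the mixing measure is $\nu$. How large is $N(\nu,\varepsilon)$? Can one learner approach it for all $\nu$ at once?*

The infimum is taken after $\nu$ is fixed. The learner may thus be designed around a perfect guess of $\nu$, as long as it stays correct when the guess is wrong.

### 1.3 The Effective Number of Atoms

Let $\Pi_k$ be the real polynomials of degree at most $k$, and write $\|P\|_J=\max_J|P|$. The *Christoffel function* of $\nu$ is
$$\lambda_k(x)=\inf\Big\{\int P^2\,d\nu:\ P\in\Pi_k,\ P(x)=1\Big\}.$$
With $J$ ranging over the gaps, define
$$\Lambda_k(\nu)=\max_J\,\inf_{x\in J}\lambda_k(x)=\max_J\,\inf\Big\{\int P^2\,d\nu:\ P\in\Pi_k,\ \|P\|_J=1\Big\},\tag{1}$$
$$\kappa=\kappa(\nu,\varepsilon)=\min\{k:\Lambda_k(\nu)\le\varepsilon\}.$$
If $\nu$ has $K$ atoms and no other mass, then $\kappa\le K$, with equality for small $\varepsilon$. We therefore regard $\kappa$ as the effective number of atoms at accuracy $\varepsilon$. For $\varepsilon\le1/2$ we always have $1\le\kappa\le C\log(1/\varepsilon)$, by Lemma 9.

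## 2 Related Work

Table 1 places our bounds next to the worst-case bound.

| Mixing measure | Sample complexity | Source |
|---|---|---|
| Worst case | $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ | [1] |
| **Every measure** | $\varepsilon^{-2}(2\kappa)!\,e^{O(\kappa)}$ | Theorems 1, 2 |
| $K$ atoms, small $\varepsilon$ | $\varepsilon^{-2}(2K)!\,e^{O(K)}$ | Theorems 1, 2 |
| Atoms at $j^{-\beta}$ with geometric weights | $\varepsilon^{-2-1/\beta+o(1)}$ | Corollary 5 |
| Every density; almost every Dirichlet process draw | $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ | Corollary 4 |

*Table 1: Samples needed to learn the components.*

**Mixture Models.** The upper bound in [1] treats two unit intervals whose centers are more than $4$ apart. Nguyen, Le, Bariletto and Ho [7] obtain the error rate $\exp(-c\log n/\log\log n)$ for the masses of separated blocks and other local features. They allow any fixed gap and dimension, and prove matching minimax lower bounds. Their running example is
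$$0.2\,\delta_{-3}+0.15\,\delta_{-2}+0.65\sum_{j\ge1}2^{-j}\delta_{1/j},$$
where their general rate corresponds to super-polynomially many samples. With intervals around its three blocks given, Corollary 5 shows that this example has sample complexity $\varepsilon^{-3+o(1)}$.

**Adaptation.** Zhang and Volgushev [11] show that the nonparametric maximum likelihood estimator attains parametric rates for the density and the moments when $\nu$ has finite support. They also prove a dichotomy between finite and infinite support. Lindsay [6] used determinants of moment matrices to assess the number of atoms. We show that a closely related quantity determines the difficulty of learning the components, whatever the support. Measuring the difficulty of an instance by its hardest alternative is an established idea; see Cai and Low [2].

**Moment Methods.** We take the Hermite moment estimates, their projection onto valid moment vectors, and the $\chi^2$ bound from Wu and Yang [10]. The duality between moment matching and polynomial approximation is classical [3], and was used for statistical lower bounds in [5].

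The Chebyshev–Markov–Stieltjes inequalities [3, 9] say that $2k$ moments determine a distribution function at $x$ to within $\lambda_k(x)$. Their sharpness is witnessed by a measure with an atom at $x$. For us, $x$ lies in a gap, so that measure is generally outside the model. Our main step is a converse that uses only measures on $E$. It adapts the Rolle argument from the classical proof.

## 3 Our Results

We begin with the lower bound. It makes no regularity assumption on $\nu$, and its constants do not depend on $\nu$.

**Theorem 1.** *There is a constant $\varepsilon_0>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, $\nu\in\mathcal P_{2w}$ and $\kappa=\kappa(\nu,\varepsilon)$. There is $\nu'\in\mathcal P_w$, with mixture $f'$ and components $f_i'$, such that*
$$\max_i\|f_i-f_i'\|_1\ge2\varepsilon\qquad\text{and}\qquad\chi^2(f'\,\|\,f)\le\frac{C^\kappa\varepsilon^2}{(2\kappa)!}.$$
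*Consequently, $N(\nu,\varepsilon)\ge C^{-\kappa}(2\kappa)!\,\varepsilon^{-2}$.*

One learner, which is not told $\kappa$, attains this bound.

**Theorem 2.** *For each $0<\varepsilon\le1/2$ there is an $\varepsilon$-learner whose expected number of samples at every $\nu\in\mathcal P_w$ is at most $C^{\kappa}(2\kappa)!\,\varepsilon^{-2}$, where $\kappa=\kappa(\nu,\varepsilon)$.*

Write $L=\log(1/\varepsilon)$. The two theorems give
$$\log N(\nu,\varepsilon)=2L+2\kappa\log\kappa+O(\kappa).\tag{2}$$
This determines $\log N$ up to a factor $1+O(1/\log L)$, uniformly over $\mathcal P_{2w}$.

In the corollaries, $\nu$ is fixed and has positive weights, $w\le\frac12\min_iw_i$, and $\varepsilon\to0$. Constants there may depend on $\nu$. Let
$$h_k=\min\Big\{\int P^2\,d\nu:\ P\text{ monic of degree }k\Big\}.$$
If $\nu$ has infinite support, $h_k$ is the ratio of two consecutive Hankel determinants of its moments.

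**Corollary 3.** *Let $\beta(\nu)=\liminf_{k\to\infty}\frac{\log(1/h_k)}{2k\log k}\in[0,\infty]$. Then*
$$\limsup_{\varepsilon\to0}\frac{\log N(\nu,\varepsilon)}{\log(1/\varepsilon)}=2+\frac1{\beta(\nu)} .$$
*If the liminf is a limit, so is the limsup. In particular, polynomially many samples suffice if and only if $\beta(\nu)>0$. Moreover, $N(\nu,\varepsilon)=O(\varepsilon^{-2})$ if and only if $\nu$ has finite support.*

The usual nonparametric mixing measures all fall on the hard side.

**Corollary 4.** *We have $N(\nu,\varepsilon)=(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ in both of the following cases.*

*(a) The measure $\nu$ has a nonzero absolutely continuous part.*

*(b) Almost surely, when $\nu$ is drawn from a Dirichlet process whose base measure has a bounded density on $E$ and charges every $I_i$.*

Intermediate rates also occur.

**Corollary 5.** *(a) Let $\beta>0$ and $\nu=\nu_0+\sum_{j\ge1}\pi_j\delta_{z+tj^{-\beta}}$, where $\nu_0\ge0$ has finite support, $t\neq0$ and $\pi_j\ge e^{-O(j)}$. Then $N(\nu,\varepsilon)=\varepsilon^{-2-1/\beta+o(1)}$.*

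*(b) Let $\alpha$ be positive, continuous and nondecreasing on $[3,\infty)$, with $\alpha(L)/\log L$ decreasing to $0$. There is a $\nu$ whose support is all of $E$ such that $\log N(\nu,\varepsilon)\sim(2+\alpha(L))L$.*

For example, there is a mixture with sample complexity $(1/\varepsilon)^{(1+o(1))\log\log\log(1/\varepsilon)}$.

**Remark 6.** Our learner is not told the weights, as in the problem definition of [1]. The lower bound of [1] also holds with known weights. We do not claim this for the exact formula (2). Appendix E shows that every mixing density remains super-polynomially hard when the weights are known.

## 4 Proof Overview

This section describes the two arguments. The appendices contain the complete proofs.

### 4.1 Lower Bound

Fix a gap, and take $\ell$ slightly smaller than $2\kappa$. Consider all measures on $E$ that share the first $\ell$ moments of $\nu$. The mass they place to the left of the gap ranges over an interval, whose length we call $D$.

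The first task is to show $D\gg\varepsilon$. By duality, $D$ is the infimum of $\int(p_+-p_-)\,d\nu$ over polynomials $p_\pm$ that enclose a step function on $E$. Markov's inequality fails in $L^1(\nu)$ for general $\nu$, so a small integral gives no direct control over derivatives.

We instead deform $p_+$ until it touches the step function $\ell+1$ times. The error then dominates a multiple of the polynomial $W$ that vanishes at the contact points. Subtracting this multiple creates one more contact, and Rolle's theorem now locates *every* critical point. This bounds the derivative in the gap by a polynomial factor times that multiple of $|W|$.

To descend across the gap, the derivative must be large somewhere. We thus obtain a polynomial that is large in the gap, has small integral, and keeps its sign on each interval. A sum-of-squares decomposition turns it into a bound on the Christoffel function of degree about $\ell/2$. This halving is the source of the $2$ in $(2\kappa)!$.

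The second task is to show that the $j$th moments of these measures differ by at most $C^jD$. We then move from $\nu$ toward an extreme measure by a fraction of order $\varepsilon/D$. The weights change by order $\varepsilon$, while the $\chi^2$ divergence is at most $\varepsilon^2C^\ell/\ell!$.

### 4.2 Upper Bound

In round $k$, the learner estimates $2k+2$ moments and fits a measure $\mu$ on $E$. A contour integral bounds the error in the weighted components by $Ck^6\Lambda_k(\mu)$ plus $C^k$ times the moment error. The first term depends only on the fitted measure, so it provides a stopping rule.

Both arguments lose powers of $k$ in $\Lambda_k$. We recover these by changing the degree by $O(k^{2/3})$, which changes $(2k)!$ by only $e^{o(k)}$.

## 5 Conclusion

The Christoffel function in the gaps determines the cost of learning each mixture of interval Gaussians. The order of the exponent found in [1] cannot be improved at any mixing density. Polynomial sample complexity occurs exactly when $h_k$ decays at least as fast as a negative power of $k!$. We have not determined the factor $e^{O(\kappa)}$. Our zero counting is also specific to the line, and a characterization in higher dimensions remains open.

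## A Preliminaries

All lemmas are proved in Appendix F. Let $M=\max\{1,b_s-a_1\}$. The problem is translation invariant, so we may put the origin anywhere in $[a_1,b_s]$. Then $E\subset[-M,M]$, and our constants are uniform in this choice. Write $m_j(\nu)=\int y^j\,d\nu(y)$ and $d(x)=\operatorname{dist}(x,E)$.

**Polynomials.** We use three elementary estimates.

**Lemma 7.** *Let $n\ge1$ and $q\in\Pi_n$.*

*(a) If $I$ is one of the intervals or gaps, then $\|q\|_{[-M,M]}$ and the sum of the absolute values of the coefficients of $q$ are at most $C^n\|q\|_I$.*

*(b) Every gap $J$ contains a point $x$ with $d(x)\ge c/n^2$ and $|q(x)|\ge\frac12\|q\|_J$.*

*(c) There is a monic real polynomial $W$ of degree $n$, with all zeros in $\{|z|\le2M\}$, such that $|q|\ge(3M)^{-n}\|q\|_{[-M,M]}\,|W|$ on $[-M,M]$.*

**Christoffel Functions.** The infimum in (1) is nearly attained by a polynomial with real zeros that is large at a point well inside the gap.

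**Lemma 8.** *Let $\nu\in\mathcal P$, $k\ge1$, and let $J$ be a gap. There are $x\in J$ and $P\in\Pi_{k+1}$, with all zeros in $[-M,M]$, such that*
$$d(x)\ge c/k,\qquad P(x)=1,\qquad\|P\|_J\le e,\qquad\int P^2\,d\nu\le Ck^5\Lambda_k(\nu).$$

Write $k^-=k-\lceil k^{2/3}\rceil$.

**Lemma 9.** *For all $\nu\in\mathcal P$ and $k\ge1$:*

*(a) $C^{-k}h_k\le\Lambda_k\le C^kh_k$;*

*(b) $\Lambda_k\le Ce^{-ck}$;*

*(c) $\Lambda_k\le k^{-10}\Lambda_{k^-}$ whenever $k$ exceeds a constant $k_0$.*

**Gaussian Mixtures.** Let $H_j$ be the monic Hermite polynomials for the weight $g$, so that $\int H_iH_jg=j!\,\mathbf 1_{i=j}$.

**Lemma 10.** *Let $\nu,\nu'\in\mathcal P$ have mixtures $f,f'$.*

*(a) If $X\sim f$, then $\mathbb EH_j(X)=m_j(\nu)$ and $\mathbb EH_j(X)^2\le j!\,(1+M^2)^j$.*

*(b) If $m_1(\nu)=0$, then $\chi^2(f'\|f)\le e^{M^2/2}\sum_{j\ge1}(m_j(\nu')-m_j(\nu))^2/j!$.*

*(c) There is a constant $c_0>0$ such that, if all weights are positive,*
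$$c_0\sum_i|w_i-w_i'|\le\|f-f'\|_1+\max_i\|f_i-f_i'\|_1 .$$

**Moment Duality.** Let $\mathcal M_\ell$ be the set of $\mu\in\mathcal P$ with $m_j(\mu)=m_j(\nu)$ for all $j\le\ell$. For every continuous $\phi$ on $E$,
$$\max_{\mu\in\mathcal M_\ell}\int\phi\,d\mu=\inf\Big\{\int p\,d\nu:\ p\in\Pi_\ell,\ p\ge\phi\text{ on }E\Big\}.\tag{3}$$
The inequality $\le$ is immediate. For the converse, the right side is a sublinear functional of $\phi$. By Hahn–Banach, it dominates a linear functional that agrees with it at the given $\phi$. That functional is positive and equals $\int\cdot\,d\nu$ on $\Pi_\ell$, so it is represented by a member of $\mathcal M_\ell$.

## B Proof for the Lower Bound

### B.1 Construction

Let $k$ be an integer with $\ell:=2k-3s-1\ge1$. Let $J=[u,v]$ be a gap attaining the maximum in (1), so that $\lambda_k(x)\ge\Lambda_k$ throughout $J$. On $E$, put $\phi(y)=\mathbf 1\{y\le u\}$. By (3),
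$$D:=\max_{\mu\in\mathcal M_\ell}\int\phi\,d\mu-\min_{\mu\in\mathcal M_\ell}\int\phi\,d\mu
=\inf_{\substack{p_\pm\in\Pi_\ell\\ p_-\le\phi\le p_+\text{ on }E}}\int(p_+-p_-)\,d\nu .\tag{4}$$
Choose $\mu^*\in\mathcal M_\ell$ with $|\int\phi\,d(\mu^*-\nu)|\ge D/2$. The alternative will be
$$\nu'=(1-\theta)\nu+\theta\mu^*\tag{5}$$
for suitable $k$ and $\theta$.

### B.2 Analysis of the Construction

The first lemma extends the defining property of $\lambda_k$ from squares to polynomials with one sign on each interval.

**Lemma 11.** *If $q\in\Pi_{\ell+1}$ does not change sign within any $I_i$, then $\int|q|\,d\nu\ge ck^{-4}\Lambda_k\|q\|_J$.*

The next lemma is our converse to the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 12.** $D\ge ck^{-9}\Lambda_k$.

The same number $D$ controls all unmatched moments.

**Lemma 13.** *For $\mu\in\mathcal M_\ell$ and $j>\ell$, we have $|m_j(\mu)-m_j(\nu)|\le C^jD$.*

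### B.3 Main Theorem

*Proof of Theorem 1.* Put the origin at the mean of $\nu$. Let $\kappa_0$ be a sufficiently large constant.

Suppose first that $\kappa>\kappa_0$, and take $k=(\kappa-1)^-$. Since $\Lambda_{\kappa-1}>\varepsilon$, Lemma 9(c) gives $\Lambda_k>(\kappa-1)^{10}\varepsilon$. Lemma 12 then gives $D\ge c\kappa\varepsilon$. Hence
$$\theta:=\frac{6\varepsilon}{c_0D}\le\frac12 .$$
The measure $\nu'$ in (5) satisfies $\nu'\ge\nu/2$, so $\nu'\in\mathcal P_w$. Also $\sum_i|w_i-w_i'|\ge\theta D/2=3\varepsilon/c_0$.

The first $\ell$ moments of $\nu$ and $\nu'$ agree. By Lemma 13, each later moment differs by at most $C^j\varepsilon$. Lemma 10(b) gives
$$\chi^2(f'\|f)\le\varepsilon^2\sum_{j>\ell}\frac{C^j}{j!}\le\frac{C^\ell\varepsilon^2}{\ell!}\le\frac{C^\kappa\varepsilon^2}{(2\kappa)!}.$$
The last step uses $0\le2\kappa-\ell=O(\kappa^{2/3})$. For large $\kappa_0$, it follows that $\|f-f'\|_1\le\sqrt{\chi^2(f'\|f)}\le\varepsilon$. Lemma 10(c) now gives $\max_i\|f_i-f_i'\|_1\ge2\varepsilon$.

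Suppose next that $\kappa\le\kappa_0$. By the triangle inequality, an endpoint $z$ of $I_1$ satisfies $\|f_1-g(\cdot-z)\|_1\ge c$. Move a fraction $2\varepsilon/\|f_1-g(\cdot-z)\|_1$ of $\nu|_{I_1}$ to $z$, which is possible when $\varepsilon_0$ is small. This preserves the weights and changes $f_1$ by exactly $2\varepsilon$. It changes the $j$th moment by at most $C\varepsilon M^j$. Thus $\chi^2(f'\|f)\le C\varepsilon^2$, which suffices because $1\le\kappa\le\kappa_0$.

It remains to bound $N$. Let $n=\lfloor1/(50\chi^2(f'\|f))\rfloor$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the laws of $n$ samples from $f$ and from $f'$ are within total variation $0.1$.

Suppose a learner stops within $n$ samples with probability at least $1/2$ under $\nu$. Consider the event that it does so with an answer correct for $\nu$. This event has probability at least $0.49$ under $\nu$, and hence at least $0.39$ under $\nu'$. No answer is correct for both measures, so this contradicts correctness at $\nu'$.

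The expected number of samples is therefore at least $(n+1)/2\ge1/(100\chi^2(f'\|f))$. ∎

## C Proof for the Upper Bound

### C.1 Bounding the Error

**Lemma 14.** *There is a constant $C_1\ge1$ with the following property. Let $\mu,\nu\in\mathcal P$, $k\ge1$ and $\Delta=\max_{j\le2k+2}|m_j(\mu)-m_j(\nu)|$. Then*
$$\max_i\big\|(\mu|_{I_i}-\nu|_{I_i})*g\big\|_1\le C_1k^6\Lambda_k(\mu)+C_1^k\Delta,
\qquad|\Lambda_k(\mu)-\Lambda_k(\nu)|\le C_1^k\Delta .$$

### C.2 Full Algorithm

Set
$$\delta=\frac{w\varepsilon}3,\qquad\tau_k=\frac{\delta}{8k^6C_1^{k+1}},\qquad
n_k=\Big\lceil\frac{100\cdot2^k(2k+2)\,(2k+2)!\,(1+M^2)^{2k+2}}{\tau_k^2}\Big\rceil .$$

**Algorithm 1.** For $k=1,2,\dots$:

1. Draw $n_k$ fresh samples. For $1\le j\le2k+2$, let $\widehat m_j$ be the sample mean of $H_j$.
2. Choose $\mu_k\in\mathcal P$ minimizing $\max_{1\le j\le2k+2}|m_j(\mu_k)-\widehat m_j|$.
3. If $C_1k^6\Lambda_k(\mu_k)\le\delta/2$, stop and return the components of $\mu_k$. A component of weight zero is chosen arbitrarily.

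*Proof of Theorem 2.* Call round $k$ *good* if $|\widehat m_j-m_j(\nu)|\le\tau_k$ for $1\le j\le2k+2$. By Lemma 10(a) and Chebyshev's inequality, it is good with probability at least $1-2^{-k}/100$. So all rounds are good with probability at least $0.99$. In a good round, Lemma 14 applies to $\mu_k$ and $\nu$ with $\Delta\le2\tau_k$.

If the algorithm stops in a good round, then $\|\widehat w_i\widehat f_i-w_if_i\|_1\le\delta$, where $\widehat w_i=\mu_k(I_i)$. It follows that $|\widehat w_i-w_i|\le\delta$ and $\|\widehat f_i-f_i\|_1\le2\delta/w<\varepsilon$.

Now suppose $k>k_0$, $k^4\ge12C_1/w$ and $k^-\ge\kappa$. If round $k$ is good, Lemmas 14 and 9(c) give
$$C_1k^6\Lambda_k(\mu_k)\le C_1k^6\Lambda_k(\nu)+\delta/4\le C_1k^{-4}\varepsilon+\delta/4\le\delta/2 .$$
Thus there is $k^*=\kappa+O(\kappa^{2/3})$ such that any good round $k\ge k^*$ stops the algorithm. This proves correctness.

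The rounds use independent samples, and $1\le n_{k+1}/n_k\le Ck^2$. The expected number of samples is therefore at most
$$k^*n_{k^*}+n_{k^*}\sum_{j>k^*}\ \prod_{k=k^*}^{j-1}Ck^22^{-k}\le(k^*+C)\,n_{k^*}\le\frac{C^\kappa(2\kappa)!}{\varepsilon^2}.\qquad∎$$

## D Proofs for the Corollaries

Constants in this section and the next may depend on $\nu$. If $\nu$ has infinite support, every $h_k$ is positive, so $\kappa\to\infty$ as $\varepsilon\to0$. In that case
$$\log(1/\Lambda_{\kappa-1})<L\le\log(1/\Lambda_\kappa),\qquad\log(1/\Lambda_k)=\log(1/h_k)+O(k).\tag{6}$$

We also need a bound for atomic measures. Suppose $\nu$ has distinct atoms $z_0,\dots,z_k$, each of mass at least $\pi_*$. Let $V=\min_j\prod_{i\ne j}|z_j-z_i|$. For monic $P$ of degree $k$, Lagrange interpolation gives $\sum_jP(z_j)/\prod_{i\ne j}(z_j-z_i)=1$. Hence
$$h_k\ge\frac{\pi_*V^2}{(k+1)^2}.\tag{7}$$
If these atoms are $\eta$-separated, then $V\ge\eta^k\min_jj!\,(k-j)!\ge(\eta/2)^kk!$.

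*Proof of Corollary 3.* If the support is finite, then $\kappa$ is bounded, $\beta(\nu)=\infty$ and $N=\Theta(\varepsilon^{-2})$. Otherwise $\kappa\to\infty$, so $\varepsilon^2N\to\infty$.

In the latter case, (6) gives $\liminf L/(2\kappa\log\kappa)\ge\beta(\nu)$. Taking $\varepsilon=\Lambda_k/2$, for which $\kappa>k$, shows that equality holds. If $\beta(\nu)$ is a limit, the two sides of (6) show that $L/(2\kappa\log\kappa)$ converges to it. Now apply (2). ∎

*Proof of Corollary 4.* By (2), (6) and Lemma 9(b), it suffices to show $h_k\ge e^{-O(k)}$, since then $\kappa=\Theta(L)$.

(a) We have $\nu\ge c\sigma$ for a probability measure $\sigma$ with bounded density. Then $\int\log|y-r|\,d\sigma(y)\ge-C$ for all $r\in\mathbb C$. By Jensen's inequality, every monic $P$ of degree $k$ satisfies
$$\int|P|\,d\sigma\ge e^{-Ck}.\tag{8}$$
Thus $h_k\ge ce^{-2Ck}$.

(b) By the stick-breaking representation [8], $\nu=\sum_{j\ge0}\pi_j\delta_{z_j}$ with $\pi_j=B_j\prod_{i<j}(1-B_i)$. The $z_j$ are i.i.d. from the normalized base measure. The $B_j$ are i.i.d. $\mathrm{Beta}(1,\gamma)$, where $\gamma$ is the concentration parameter. Both $\log B_j$ and $\log(1-B_j)$ are integrable, so the strong law gives $\min_{j\le k}\pi_j\ge e^{-O(k)}$ almost surely.

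The base density is bounded, so $A=\sup_r\mathbb E|z_0-r|^{-1/2}$ is finite. Conditioning on $z_j$ and applying Markov's inequality gives
$$\Pr\Big(\prod_{i\le k,\ i\ne j}|z_j-z_i|\le(2A)^{-2k}\Big)\le2^{-k}.$$
By a union bound and Borel–Cantelli, almost surely $V\ge(2A)^{-2k}$ for all large $k$. Apply (7). ∎

*Proof of Corollary 5.* (a) Let $\nu_0$ have $n_0$ atoms. Take the monic polynomial that vanishes at these atoms and at the first $k-n_0$ points of the sequence. At all later points, its modulus is at most $C^k((k-n_0)!)^{-\beta}$. Hence $h_k\le e^{O(k)}k^{-2\beta k}$.

The points with indices $k,\dots,2k$ are $ck^{-\beta-1}$-separated and have masses at least $e^{-O(k)}$. So (7) gives $h_k\ge e^{-O(k)}k^{-2\beta k}$. Corollary 3 finishes the proof.

(b) Put $F(L)=\alpha(L)L/(2\log L)$. This function increases to infinity, $F(L)/L$ decreases to $0$, and $\log F(L)\sim\log L$. The two monotonicity properties give $F((1+o(1))L)\sim F(L)$. For the inverse $\Psi=F^{-1}$, the ratio $\Psi(j)/j$ increases to infinity.

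List the dyadic subdivision points of the intervals as $z_0,z_1,\dots$, one generation at a time and without repetition. The first $k+1$ points are $c/k$-separated. Give them positive nonincreasing masses $\pi_j$, proportional to $e^{-\Psi(j)}$ for large $j$.

By (7), $h_k\ge c^k\pi_k$. The polynomial $\prod_{j<k}(y-z_j)$ gives $h_k\le(2M)^{2k}\sum_{j\ge k}\pi_j\le C^k\pi_k$. Therefore $\log(1/\Lambda_k)\sim\Psi(k)$, and (6) gives $\kappa\sim F(L)$. It follows that $2\kappa\log\kappa\sim\alpha(L)L$, and (2) applies. ∎

## E Extension to Known Weights

**Proposition 15.** *Suppose $\nu\in\mathcal P$ has a density and positive weights. Consider any learner that is correct for all mixing densities with those same weights. For small $\varepsilon$, it uses $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$ samples in expectation at $\nu$.*

*Proof.* Center $\nu$, and let $\ell\ge1$. Lemma 7(c) and (8), applied within each interval, give
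$$\int_{I_i}|p|\,d\nu\ge c^\ell\|p\|_{[-M,M]}\qquad(p\in\Pi_\ell).$$
Let $\mathcal V$ be the span of $\Pi_\ell$ and the indicators $\mathbf 1_{I_i}$. For $q\in\mathcal V$, the restrictions of $y\mathbf 1_{I_1}-q$ to $I_1$ and $I_2$ are polynomials that differ by $y$ plus a constant. One of them has norm at least $1/2$ on $[-M,M]$. So the $L^1(\nu)$ distance from $y\mathbf 1_{I_1}$ to $\mathcal V$ is at least $c^\ell$.

By Hahn–Banach, there is a function $\zeta$ with $|\zeta|\le1$ that is $\nu$-orthogonal to $\mathcal V$ and satisfies $\int_{I_1}y\zeta\,d\nu\ge c^\ell$. The measure $\nu'=(1+\zeta)\nu$ has a density. It also has the same weights and first $\ell$ moments as $\nu$. Lemma 10(b) gives $\chi^2(f'\|f)\le C^\ell/\ell!$.

The means of $f_1$ and $f_1'$ differ by at least $c^\ell$, and their second moments are bounded. By Cauchy–Schwarz, $\|f_1-f_1'\|_1\ge c^{2\ell}/C$. This is at least $2\varepsilon$ when $\ell=\lfloor c'L\rfloor$ for a small constant $c'$. The testing argument of Appendix B.3 completes the proof. ∎

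## F Proofs for the Lemmas

*Proof of Lemma 7.* (a) Expand $q$ in the Chebyshev polynomials of $I$. Each expansion coefficient has modulus at most $2\|q\|_I$. By the three-term recurrence, the absolute monomial coefficients of each of these polynomials sum to at most $C^n$. Both bounds follow.

(b) Markov's polynomial inequality states that $\|q'\|_J\le2n^2\|q\|_J/|J|$. Take a maximizer of $|q|$ on $J$, and move it to the nearest point of $J$ with $d(x)\ge|J|/(4n^2)$.

(c) Assume $q\ne0$, and let $y_0$ maximize $|q|$ on $[-M,M]$. Let $r$ be a zero of $q$ and $|y|\le M$. If $|r|\le2M$, then $|y-r|/|y_0-r|\ge|y-r|/(3M)$. If $|r|>2M$, this ratio is at least $1/3\ge|y|/(3M)$. Let $W$ keep the zeros of the first kind, and place its remaining zeros at $0$. Multiply the inequalities, using $1\ge|y|/(3M)$ for any extra factors. ∎

*Proof of Lemma 8.* Write $J=[u,v]$. We first find a nonzero $Q\in\Pi_{k+1}$, with all zeros in $[-M,M]\setminus(u,v)$, such that
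$$\int Q^2\,d\nu\le Ck^5\Lambda_k\|Q\|_J^2 .$$
If $\nu$ has at most $k$ support points, take the monic polynomial with exactly those zeros.

Otherwise, let $p_0,\dots,p_k$ be the orthonormal polynomials of $\nu$. Their zeros lie in $[a_1,b_s]$, and $1/\lambda_k=\sum_{j\le k}p_j^2$ [9]. So some $p_j$ satisfies $\|p_j\|_J^2\ge1/((k+1)\Lambda_k)$.

This $p_j$ has at most one zero in $(u,v)$. Indeed, if $r,r'$ were two such zeros, $p_j^2/((y-r)(y-r'))$ would have positive integral, contrary to orthogonality. If there is no such zero, take $Q=p_j$. If there is one, say $r$, take
$$Q(y)=p_j(y)\frac{(y-u)(y-v)}{y-r}.$$
Then $|Q|\le2M|p_j|$ on $E$, and Lemma 7(b) gives $\|Q\|_J\ge ck^{-2}\|p_j\|_J$. In both cases $Q$ is as required.

Let $x_0$ maximize $|Q|$ on $J$, and put
$$x=\frac{k+1}{k+2}\,x_0+\frac1{k+2}\cdot\frac{u+v}2 .$$
Then $d(x)\ge|J|/(2k+4)$. For each zero $r$ of $Q$, the function $|\cdot-r|$ is affine and nonnegative on $J$, so $|x-r|\ge\frac{k+1}{k+2}|x_0-r|$. Hence $|Q(x)|\ge\|Q\|_J/e$. Take $P=Q/Q(x)$. ∎

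*Proof of Lemma 9.* (a) By Lemma 7(a), a monic $P$ of degree $k$ has $\|P\|_J\ge C^{-k}$. This gives the upper bound. The lower bound follows by applying Lemma 7(c) to the polynomials in (1).

(b) For a gap $[u,v]$, let
$$R_n(y)=T_n\Big(1+\frac{(y-u)(v-y)}{2M^2}\Big)\in\Pi_{2n},$$
where $T_n$ is the Chebyshev polynomial. Then $|R_n|\le1$ on $E$. Since $T_n(1+t)\ge\frac12(1+\sqrt{2t})^n$ for $t\ge0$, we have $R_n(x)\ge\frac12e^{cn\sqrt{d(x)}}$ in the gap. Evaluate at the midpoint with $n=\lfloor k/2\rfloor$.

(c) For each gap, take $P$ and $x$ from Lemma 8 with $k^-$ in place of $k$. Let $n=\lfloor(k-k^--1)/2\rfloor$. Then $PR_n\in\Pi_k$, so
$$\lambda_k(x)\le R_n(x)^{-2}\int P^2\,d\nu\le Ck^5e^{-ck^{1/6}}\Lambda_{k^-}.$$
For large $k$, this is at most $k^{-10}\Lambda_{k^-}$. ∎

*Proof of Lemma 10.* (a) Let $Z$ be standard Gaussian. The identity $H_j(y+Z)=\sum_i\binom jiy^iH_{j-i}(Z)$ shows that this variable has mean $y^j$. Its second moment is $j!\sum_i\binom jiy^{2i}/i!\le j!\,(1+y^2)^j$. Integrate over $y\sim\nu$.

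(b) Jensen's inequality gives $f(t)=g(t)\int e^{ty-y^2/2}\,d\nu(y)\ge e^{-M^2/2}g(t)$. The generating function of the $H_j$ gives
$$f'-f=g\sum_{j\ge1}\frac{m_j(\nu')-m_j(\nu)}{j!}H_j .$$
Now use orthogonality.

(c) Consider $\|\sum_i\gamma_i\,\sigma_i*g\|_1$, where $\sum_i|\gamma_i|=1$ and $\sigma_i$ is a probability measure on $I_i$. With the weak topology on the $\sigma_i$, this is a continuous function on a compact set. It never vanishes, because the intervals are disjoint and convolution with $g$ is injective. Let $c_0$ be its minimum. The claim follows from
$$\sum_i(w_i-w_i')f_i=f-f'+\sum_iw_i'(f_i'-f_i).\qquad∎$$

*Proof of Lemma 11.* Assume $q\ne0$. Choose $S=\pm\prod_{i\in A}(y-b_i)$, with $A\subset\{1,\dots,s-1\}$, so that $Q=Sq\ge0$ on $E$. Then $\deg Q\le2k-2s$.

Call $y-a_1$, $b_s-y$ and the polynomials $(y-b_i)(y-a_{i+1})$ *generators*. They are nonnegative on $E$. We claim that $Q$ is a finite sum
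$$Q=\sum_t\omega_tP_t^2,\qquad\deg(\omega_tP_t^2)\le\deg Q,\tag{9}$$
where each $\omega_t$ is a possibly empty product of distinct generators. This representation is known (see [4]), and we recall the argument. Group the zeros of $Q$ as follows.

- A conjugate pair of nonreal zeros contributes a sum of squares. Zeros interior to $E$ have even multiplicity and contribute squares.
- A zero $r\le a_1$ contributes $(y-a_1)+(a_1-r)$. A zero $r\ge b_s$ contributes $(b_s-y)+(r-b_s)$.
- A closed gap $[b_i,a_{i+1}]$ contains an even number of zeros, since $Q$ is positive just outside both ends. For a pair $r,r'$ of them, $(y-r)(y-r')$ is a convex combination of $(y-b_i)^2$, $(y-a_{i+1})^2$ and $(y-b_i)(y-a_{i+1})$.

The remaining constant is positive. Multiplying out and absorbing squares of generators gives (9).

Since $\deg\omega_t\le2s$, we have $\omega_tP_t\in\Pi_k$. Take $x\in J$ from Lemma 7(b), applied to $q$. Then $|S(x)|$ and all $|\omega_t(x)|$ are at least $c\,d(x)\ge ck^{-2}$. Because $\lambda_k(x)\ge\Lambda_k$,
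$$\Lambda_k\,\omega_t(x)^2P_t(x)^2\le\int\omega_t^2P_t^2\,d\nu\le C\int\omega_tP_t^2\,d\nu .$$
Summing over $t$ yields
$$ck^{-2}\Lambda_k|Q(x)|\le\int Q\,d\nu\le C\int|q|\,d\nu .$$
Finally, $|Q(x)|\ge ck^{-2}\|q\|_J$. ∎

*Proof of Lemma 12.* Let $p_-\le\phi\le p$ on $E$, with $p_-,p\in\Pi_\ell$. By (4), we must show $\int(p-p_-)\,d\nu\ge ck^{-9}\Lambda_k$.

*Step 1: creating contact points.* Suppose $p$ is not constant, and let $\rho=p-\phi$. On each $I_i$, this is a nonzero polynomial that is nonnegative there. Let $W$ be the monic polynomial whose zeros are the zeros of $\rho$ in $E$, with multiplicity. Then $\rho/W$ is analytic and nonvanishing on each $I_i$. In particular, $W$ does not change sign within any $I_i$.

Suppose $\deg W\le\ell$. Choose $\widetilde W\in\{W,-W\}$ such that $\int\widetilde W\,d\nu\ge0$ and $\widetilde W$ is positive somewhere on $E$. Let $t>0$ be the minimum of $\rho/\widetilde W$ over those intervals on which $\widetilde W\ge0$. Replace $p$ by $p-t\widetilde W$.

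The new polynomial lies in $\Pi_\ell$, dominates $\phi$, and has no larger integral. It is either constant or has at least one more contact with $\phi$, counted with multiplicity. After finitely many steps, $p$ is constant or $\deg W\ge\ell+1$.

If $p$ is not constant, Rolle's theorem on the two sides of $J$ gives at least $\deg W-2$ zeros of $p'$. Since $p'$ is nonzero of degree at most $\ell-1$, we then have $\deg W=\ell+1$.

*Step 2: the case $p(v)\ge1/2$.* This includes constant $p$, since $p(u)\ge1$. The polynomial $p-p_-$ is nonnegative on $E$ and is at least $1/2$ at $v$. Lemma 11 gives the claim.

*Step 3: the case $p(v)<1/2$.* Now $p(u)-p(v)>1/2$ and $\deg W=\ell+1$. Let $y_0$ minimize $|\rho/W|$ on $E$, and put $\gamma=(\rho/W)(y_0)\ne0$. On $E$ we have $|\gamma W|\le\rho\le p-p_-$. Lemma 11 gives
$$\int(p-p_-)\,d\nu\ge ck^{-4}\Lambda_k\|\gamma W\|_J .$$
It remains to prove $\|\gamma W\|_J\ge ck^{-5}$. We may assume $\|\gamma W\|_J\le1/8$.

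Let $\widetilde p=p-\gamma W$. It has degree $\ell+1$ and leading coefficient $-\gamma$. Also $\widetilde p(u)-\widetilde p(v)\ge1/4$, so $\|\widetilde p\,'\|_J\ge c$.

The function $\widetilde p-\phi=W\cdot(\rho/W-\gamma)$ vanishes at the $\ell+2$ zeros of $(y-y_0)W(y)$, with multiplicity. Each side of $J$ contains at least one of them. Otherwise $\widetilde p$ or $\widetilde p-1$ would have more zeros than its degree.

Rolle's theorem, applied on each side with multiplicity, gives $\ell$ zeros of $\widetilde p\,'$. These are all of its zeros. Each lies between two consecutive contact points on one side of $J$. It is therefore no farther from any $x\in J$ than the outer one of those two points. This pairing uses every contact point except the innermost one on each side. Consequently, for $u<x<v$,
$$|\widetilde p\,'(x)|\le(\ell+1)\,\frac{|x-y_0|\,|\gamma W(x)|}{d(x)^2}.$$
Choose $x$ by applying Lemma 7(b) to $\widetilde p\,'$. We obtain $c\le Ck^5\|\gamma W\|_J$, as required. ∎

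*Proof of Lemma 13.* Let $p_\pm$ be feasible in (4), and put $q=p_+-p_-$. We have $p_+\ge1$ on $I_1$ and $0\le p_+\le q$ on $I_s$. By Lemma 7(a),
$$1\le\|p_+\|_{I_1}\le C^\ell\|p_+\|_{I_s}\le C^\ell\|q\|_{[-M,M]}.$$
Lemma 7(c) therefore gives a monic $W$ of degree $\ell$, with zeros in $\{|z|\le2M\}$, such that $|W|\le C^\ell q$ on $E$.

Divide $y^j$ by $W$. The remainder has degree less than $\ell$, so it has the same integral under $\mu$ and $\nu$. The quotient is the complete homogeneous symmetric polynomial of degree $j-\ell$ in $y$ and the zeros of $W$. On $E$, its modulus is at most $\binom j\ell(2M)^{j-\ell}\le(4M)^j$. Hence
$$|m_j(\mu)-m_j(\nu)|\le(4M)^jC^\ell\int q\,d(\mu+\nu)=2(4M)^jC^\ell\int q\,d\nu .$$
Take the infimum over $p_\pm$. ∎

*Proof of Lemma 14.* By Lemma 7(a), every polynomial in (1) satisfies $|\int P^2\,d(\mu-\nu)|\le C^k\Delta$. This proves the second inequality.

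For the first, fix a gap, and take $x$ and $P$ from Lemma 8 applied to $\mu$. Let $\Gamma$ be the positively oriented boundary of the half-disc $\{|z-x|\le4M,\ \operatorname{Re}z\le x\}$. It surrounds exactly the part of $E$ to the left of $x$, and its distance from $E$ is at least $c/k$.

For $z\in\Gamma$ and $r\in[-M,M]$, we have $|z-r|\ge|x-r|$. Hence $|P(z)|\ge|P(x)|=1$ on $\Gamma$. Write
$$\frac1{z-y}=\frac{P(z)^2-P(y)^2}{P(z)^2(z-y)}+\frac{P(y)^2}{P(z)^2(z-y)}.$$
The first term is a polynomial in $y$ of degree at most $2k+1$. By Lemma 7(a), its coefficients have modulus at most $C^k$. The second term has modulus at most $CkP(y)^2$ on $E$. Also $\int P^2\,d\nu\le\int P^2\,d\mu+C^k\Delta$. With $\sigma=\mu-\nu$, it follows that
$$\Big|\int\frac{d\sigma(y)}{z-y}\Big|\le Ck^6\Lambda_k(\mu)+C^k\Delta\qquad(z\in\Gamma).\tag{10}$$
By Cauchy's formula,
$$\big(\sigma|_{(-\infty,x)}*g\big)(t)=\frac1{2\pi\mathrm i}\oint_\Gamma g(t-z)\int\frac{d\sigma(y)}{z-y}\,dz .$$
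On $\Gamma$ we have $\int|g(t-z)|\,dt=e^{(\operatorname{Im}z)^2/2}\le e^{8M^2}$. So the $L^1$ norm of the left side is at most a constant times the bound in (10).

Such a restriction of $\sigma$ gives $\sigma|_{I_1}$, and differences for consecutive gaps give $\sigma|_{I_i}$ for $1<i<s$. For $I_s$, use the right half-disc at the last gap. ∎
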